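# A Hybrid Algorithm for Cheapest Hyperpaths with Bounded Negative Integer Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knuth extended Dijkstra's algorithm to cheapest derivations in a directed hypergraph, where a hyperedge has several tails whose costs add up. With negative costs, the known method is Bellman-Ford, which takes $O(mn)$ operations on a hypergraph of size $m$ with $n$ vertices. We solve the problem deterministically in time $O(m^{1+\varepsilon})$, for any fixed $\varepsilon>0$, plus one run of Knuth's algorithm. We assume that the costs are integers of absolute value at most $W$ and that no derivation costs less than $-W$, where $W$ is polynomial in $m$.

The same time bound holds for Horn systems of linear inequalities whose data, including the bounds on the variables, are polynomially bounded integers.

## 1 Introduction

Negative edges no longer make cheapest paths in a graph much harder to find. The problem is solved in near linear time for integer costs [1, 10] and in almost linear time for real costs [11]. A basic subroutine in this line of work (see [1, 8]) is the Bellman-Ford-Dijkstra algorithm (BFD) of Dinitz and Itzhak [6]. Among earlier hybrid algorithms, they mention Knuth's algorithm for the grammar problem [13]. This paper studies the additive form of that problem when negative costs are allowed.

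A *hyperedge* $e$ has a head $h(e)\in V$, a possibly empty multiset of tails $T(e)$, and a cost $c(e)$. We set $n=|V|$ and $m=n+\sum_e(1+|T(e)|)$. A *derivation* of $v$, or hyperpath, is a finite tree formed by a hyperedge with head $v$ and a derivation of each of its tails. Its cost is the total cost of its hyperedges, counted with repetitions. The infimum of these costs is $opt(v)$. If no hyperedge has more than one tail, this is the cheapest paths problem. In general, it is the problem of finding cheapest parse trees in a weighted context-free grammar.

A *potential* is a real function $x$ on $V$ such that
$$x(h(e))\le c(e)+\sum_{u\in T(e)}x(u)\qquad\text{for every } e .$$
Every potential is at most $opt$, and $opt$ is itself a potential when it is finite. Such inequalities are known as Horn constraints [2], and their duals as gainfree Leontief flow problems [12].

For non-negative costs, Knuth's algorithm takes $O(m+n\log n)$ operations (see [9], and [3] for a recent improvement on sparse instances). For general costs, Bellman-Ford takes $O(mn)$ operations [12]. Apart from the pseudo-polynomial bound of plain label correction, we know of no better bound, even when all numbers are polynomially bounded.

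The BFD approach of counting negative edges does not help here. Take a vertex of optimal cost $-1$, and obtain vertices of optimal costs $-2,-4,\dots$ by using each one twice as a tail. Every negative integer cost can then be replaced by a few additional tails. Thus a *single* negative hyperedge is as hard as the general case.

Our result is as follows. *Let the costs be integers of absolute value at most $W=m^{O(1)}$. For any fixed $\varepsilon>0$, in deterministic time $O(m^{1+\varepsilon})$ we either find that some derivation costs less than $-W$, or reweight the hypergraph so that Knuth's algorithm applies.* In a graph without negative cycles, a polynomial lower bound on path costs is automatic. In a hypergraph it is a real restriction, as the doubling above shows.

Like BFD, our algorithm works in rounds, each of which solves an easier problem completely. A round freezes all tails but one of each hyperedge at their current labels, and finds cheapest paths in the resulting graph. This is Newton's method of Esparza, Kiefer and Luttenberger [7]. The number of its rounds is bounded by the depth of nested branching in the cheapest derivations, and may be about $n$.

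Our contribution is a way to find starting labels from which $O(\log m)$ rounds suffice. Deep branching multiplies the errors of labels, so we maintain a flow that is multiplied in the same way. The more flow a vertex receives, the more accurately its label is kept. One potential function pays for both the flow and the accuracy.

The flow is improved along minimum-ratio cycles, as in the interior point method of [5], using the data structure of [4]. In addition, we need to follow distances, with an additive error, in a growing graph with negative edges. Our structure for this adapts an idea of Liu [14]: use a flow to flag the vertices whose distances may have dropped, and treat the flagged vertices separately.

## 2 Hybrid Algorithm for Cheapest Derivations

### 2.1 Algorithm

Throughout, $\varepsilon>0$ is fixed, $W\le m^{O(1)}$ is a positive integer, and the machine is a RAM with $O(\log m)$-bit words. Until Section 2.4, we assume that the hypergraph is *normal*:

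- each hyperedge has at most two tails, and its head and tails are distinct;
- each vertex belongs to $O(1)$ hyperedges and is the head of exactly one tailless hyperedge;
- all costs and all values $opt(v)$ are integers in $[-W,W]$.

We maintain integer labels $d(v)$. They define a digraph $G(d)$ on $V$ and a new vertex $s$, with the following edges.

- Each $v\in V$ has a *source edge* $(s,v)$ of cost $d(v)$.
- A hyperedge $e$ with head $v$ and one tail $a$ gives an edge $(a,v)$ of cost $c(e)$.
- A hyperedge $e$ with head $v$ and tails $a,b$ gives an edge $(a,v)$ of cost $c(e)+d(b)$, whose *side* is $b$. It also gives the symmetric edge $(b,v)$ with side $a$.

We use two tools, both constructed in Section 3.

**Pushing flow.** A *network* is a digraph with a vertex $s$, where each edge $e$ has a cost $c_e$ and a flow $f_e>0$. Flow conservation is not required. An edge may have a *companion*, which is an edge $(s,b)$ having no companion itself. Each edge is the companion of $O(1)$ edges. Let $\bar e$ consist of $e$ and its companion, if any, and set
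$$g_e=\sum_{a\in\bar e}\Big(c_a-\frac1{f_a}\Big),\qquad \ell_e=\sum_{a\in\bar e}\frac1{f_a}.$$
For a parameter $q$, the flow is *settled* if $\sum g_e\Delta_e\ge -q\sum\ell_e|\Delta_e|$ for every circulation $\Delta$. Circulations may take negative values.

Let $x$ be a function on the vertices with $x(s)=0$. The *reduced cost* $c^x_e$ of $e=(u,v)$ is $c_e+x(u)-x(v)$, plus $x(b)$ if $e$ has the companion $(s,b)$. Define
$$\Psi_x=\sum_e\big(c^x_ef_e-\ln f_e\big).$$

**Proposition 2.1** *Let $\log^{-O(1)}m\le q\le\frac12$, $B\ge1$ and $f_0=1/(4B)$. Assume that the network has size $O(N)$, where $m^{\Omega(1)}\le N\le m^{O(1)}$, and that $B$, the flows and the absolute values of the costs stay below $m^{O(1)}$. A deterministic structure supports inserting an edge with flow $f_0$, changing a cost, resetting a flow to $f_0$, and an operation Push, with the following properties.*

1. *Push either reports correctly that the flow is settled, or changes the flow. In the latter case, $\Psi_x$ decreases by at least $m^{-o(1)}$ for every $x$ whose reduced costs are all at most $B$.*
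2. *Flows stay at least $f_0/2$, and one Push at most doubles a flow.*
3. *An explicit estimate of each flow, within a factor of 2, is maintained.*
4. *Any $t$ operations take time $(N+t)m^{o(1)}$.*

**Following distances.** Consider a digraph that initially consists of $s$ only. An *operation* either lowers the cost of an edge or adds a vertex $v$. An added vertex comes with an edge $(s,v)$, of initial cost $a(v)$, and with its edges to and from the present vertices other than $s$.

We assume that the costs are integers of absolute value $m^{O(1)}$, that all vertices except $s$ have degree $O(1)$, and that no negative cycle arises. Let $dist$ denote the current distances from $s$. For $\delta>0$, the *load* is the number of operations so far plus $\sum_v(a(v)-dist(v))/\delta$.

**Proposition 2.2** *Given $\delta\in[m^{-O(1)},m^{O(1)}]$ and a bound $N\le m^{O(1)}$ on the load, a deterministic structure maintains explicit integers $D(v)$ with $dist(v)\le D(v)\le dist(v)+\delta$, in total time $Nm^{\varepsilon+o(1)}$.*

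We call this structure a *tracker* with error $\delta$.

The algorithm uses the parameters
$$L=\lceil2\log_2(40W)\rceil,\quad q=\frac1{8L^2},\quad \xi=\frac1{2n},\quad B=5W,\quad t_j=\frac{40W}{2^j},\quad\delta_j=\frac{q\,t_j}{32}.$$

Its network has the same edges as $G(d)$. A source edge $(s,v)$ costs $d(v)+\xi$, and an edge given by a hyperedge $e$ costs $c(e)+\xi$. An edge with side $b$ has the companion $(s,b)$. The flow on $(s,v)$ is denoted by $y(v)$.

Each vertex has a *level*. Tracker $j$ has error $\delta_j$ and works on the subgraph of $G(d)$ induced by $s$ and the vertices of level at least $j$. Its values are denoted by $D_j$, and its load bound is given in Section 2.3.

***Initialize***
&emsp;$d(v)\leftarrow$ the cost of the tailless hyperedge with head $v$, for all $v$

***Warm_start***
&emsp;set all flows to $f_0$ and all levels to 0; add all vertices to tracker 0
&emsp;**do**
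&emsp;&emsp;**if** $D_j(v)\le d(v)-\delta_j$ for some $v$ and some $j\le level(v)$
&emsp;&emsp;&emsp;$d(v)\leftarrow D_j(v)$
&emsp;&emsp;&emsp;pass the changed costs to the network and to the trackers
&emsp;&emsp;**else if** the estimate of $y(v)$ is at least $4/t_{level(v)}$ for some $v$
&emsp;&emsp;&emsp;$level(v)$++; add $v$ to tracker $level(v)$ &emsp;/* promotion of $v$ */
&emsp;&emsp;&emsp;reset $y(v)$ to $f_0$
&emsp;&emsp;**else** ***Push***
&emsp;**until** ***Push*** reports that the flow is settled

***Linear_scan***
&emsp;$d\leftarrow$ the distances from $s$ in $G(d)$

***Hybrid***
&emsp;***Initialize***
&emsp;***Warm_start***
&emsp;**repeat** $L$ times: ***Linear_scan***
&emsp;**return**$(d)$

### 2.2 Analysis

We set $z(v)=d(v)-opt(v)$ and call $v$ *exact* if $z(v)=0$.

**Fact 2.3** *Labels never increase, $z(v)$ is always a non-negative integer, and $G(d)$ has no negative cycle.*

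Indeed, set $opt(s)=0$. As long as $d\ge opt$, every edge $(u,v)$ of $G(d)$ costs at least $opt(v)-opt(u)$. So there is no negative cycle, and distances in any subgraph of $G(d)$ are at least $opt$. Each new label is an integer upper bound on such a distance, and is at most the old label.

A *chain* to $w\in V$ is a simple path $P$ from $s$ to $w$ in $G(d)$. Its *inputs* are its first vertex after $s$ and the sides of its edges, counted with repetitions. For a function $\varphi$ on $V$, we write $\varphi(P)$ for its sum over the inputs. Let $R(P)$ be the cost of $P$ in $G(d)$ minus $d(w)$.

Let $\tau(v)=1/y(v)$ at the end of *Warm_start*. By Proposition 2.1(2), $\tau(v)\le40W$. We view $\tau(v)$ as the tolerance of $v$. The next statement says that no chain improves a label by much relative to its tolerance, and that tolerances almost add up along cheap chains.

**Proposition 2.4** *At the end of Warm_start, every chain $P$ to a vertex $w$ satisfies*
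$$(1-q)\,\tau(P)\le(1+q)\,\tau(w)+R(P)+1,\tag{1}$$
$$R(P)\ge-q\,\tau(w).\tag{2}$$

**Proof:** Both inequalities are trivial if $P$ is the edge $(s,w)$. Otherwise, let $\Delta$ be 1 on $P$ and $-1$ on $(s,w)$. Let $A$ be the sum of $1/f_e$ over the edges of $P$ except the first. The summands $\xi$ contribute at most $2n\xi=1$, so
$$\sum g_e\Delta_e\le R(P)+1-\tau(P)-A+\tau(w),\qquad \sum\ell_e|\Delta_e|=\tau(P)+A+\tau(w).$$
Since the flow is settled and $A\ge0$, we obtain (1).

Suppose that (2) fails, and let $P$ be a violating chain with the fewest edges. As $R(P)$ is an integer, $R(P)\le-1$. Let $v$ be an inner vertex of $P$. Denote by $P'$ the part of $P$ up to $v$, and by $P''$ the edge $(s,v)$ followed by the rest of $P$. Then $R(P)=R(P')+R(P'')$.

By the choice of $P$, we have $R(P')\ge-q\tau(v)$, and so $R(P'')+1\le q\tau(v)$. Since $v$ is an input of $P''$, inequality (1) gives $(1-2q)\tau(v)\le(1+q)\tau(w)$. Hence $\tau(v)\le2\tau(w)$ for all vertices $v\ne s$ of $P$.

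Among these vertices, let $v$ have the lowest level, $j$. It cannot be promoted, so $y(v)<8/t_j$. Thus $t_j<8\tau(v)\le16\tau(w)$. The whole of $P$ lies in the graph of tracker $j$, so $D_j(w)$ is at most the cost of $P$ plus $\delta_j$. Also $d(w)<D_j(w)+\delta_j$, since the loop has ended. Therefore $R(P)>-2\delta_j>-q\tau(w)$, a contradiction. □

For each $v$, choose a cheapest derivation of minimum height, and let $e(v)$ be the hyperedge at its root. Then $opt(v)$ equals $c(e(v))$ plus the optimal costs of the tails of $e(v)$, and these tails have smaller minimum heights. If $e(v)$ has no tails, then $v$ is exact from the initialization on.

We define *ranks* with respect to the labels at the end of *Warm_start*. Exact vertices have rank 0. For any other $v$, let $r$ be the largest rank of a tail of $e(v)$. The rank of $v$ is $r+1$ if $r=0$ or if two tails have rank $r$, and it is $r$ otherwise.

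This is essentially the tree dimension of [7], applied to the non-exact part of the derivation. The last assertion of the following lemma is the convergence argument given there.

**Lemma 2.5** *Let $w$ have rank $i\ge1$. There is a chain $P$ to $w$ whose inputs have ranks below $i$ and whose cost in $G(d)$, for any $d$, is $opt(w)+z(P)$. If $i\ge2$, two of its inputs have rank $i-1$. Moreover, $w$ is exact after $i$ executions of Linear_scan.*

**Proof:** Starting at $w$, move from the current vertex $u$ to the tail of $e(u)$ of rank $i$, as long as there is one. The other tail, if any, has a lower rank. We stop at a vertex $u$ all of whose tails have ranks below $i$. If $i\ge2$, then $e(u)$ has two tails of rank $i-1$, by the definition of rank.

Let $P$ go from $s$ to a tail of $e(u)$, then to $u$, and then through the visited vertices to $w$, using the chosen hyperedges. Minimum heights increase along $P$, so it is simple. Adding up the equations for $opt$ along $P$ gives its cost.

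By induction on $i$, the inputs of $P$ are exact before the $i$th *Linear_scan*. Then $P$ costs $opt(w)$, and that scan makes $w$ exact. □

**Theorem 2.6** *All ranks are below $L$. Consequently, on a normal hypergraph, Hybrid returns $d=opt$.*

**Proof:** We use the values of $z$ and $R$ at the end of *Warm_start*. We prove by induction that a vertex $w$ of rank $i$, $1\le i\le L$, satisfies
$$z(w)\le2iq\,\tau(w)\qquad\text{and}\qquad\tau(w)\ge(3/2)^i .$$

Take the chain $P$ of Lemma 2.5, so that $R(P)=z(P)-z(w)$. Set $\rho=2(i-1)q$. Exact inputs have $z=0$, so the induction hypothesis gives $z(P)\le\rho\,\tau(P)$. Since $w$ is not exact, $z(w)\ge1$. Now (1) yields
$$(1-q-\rho)\,\tau(P)\le(1+q)\,\tau(w).$$
As $2q+\rho\le2Lq=1/(4L)$, it follows that
$$\tau(P)\le\Big(1+\frac1{3L}\Big)\tau(w).\tag{3}$$
By (2) and (3),
$$z(w)\le z(P)+q\tau(w)\le\Big(\rho+\frac{\rho}{3L}+q\Big)\tau(w)\le(\rho+2q)\,\tau(w).$$
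This is the first claim.

For $i=1$, the first claim gives $\tau(w)\ge1/(2q)\ge3/2$. For $i\ge2$, two inputs have rank $i-1$, and (3) gives $\tau(w)\ge\frac34\cdot2\cdot(3/2)^{i-1}=(3/2)^i$. This completes the induction.

Since $(3/2)^L>40W$, no vertex has rank $L$. By Lemma 2.5, no vertex has a higher rank either, and $L$ scans make all vertices exact. □

### 2.3 Running Time

Let $z_j(v)$ be the value of $z(v)$ when $v$ enters tracker $j$. The following statement also shows that *Warm_start* terminates.

**Proposition 2.7** *During Warm_start, the levels are $O(\log m)$, the flows are $m^{O(1)}$, and Push is called at most $m^{1+o(1)}$ times. Also,*
$$\sum_j\ \sum_{v:\ level(v)\ge j}\frac{z_j(v)}{t_j}=O(m\log^2m).$$

**Proof:** Consider $\Psi=\Psi_{opt}$, which is used only in the analysis. All its reduced costs lie in $[\xi,B]$, and the reduced cost of $(s,v)$ is $z(v)+\xi$.

For every $f>0$ we have $\xi f-\ln f\ge1+\ln\xi$. Hence each term of $\Psi$ is at least $-O(\log m)$, and the term of $(s,v)$ is at least $z(v)y(v)-O(\log m)$. A term with flow $f_0$ is at most $O(\log m)$. Thus $\Psi$ starts at $O(m\log m)$ and never falls below $-O(m\log m)$.

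There are three kinds of steps.

- Lowering a label decreases $\Psi$.
- Each *Push* except the last decreases $\Psi$ by at least $m^{-o(1)}$.
- When $v$ is promoted to level $j$, we have $y(v)\ge2/t_{j-1}=1/t_j$. So resetting $y(v)$ changes $\Psi$ by at most $O(\log m)-z_j(v)/t_j$.

Choose $J=O(\log m)$ with $1/t_J\ge Cm^3$, for a large constant $C$. As long as no level exceeds $J$, there have been at most $nJ$ promotions, so $\Psi\le O(m\log^2m)$. Then every flow $f$ satisfies $\xi f-\ln f\le O(m\log^2m)$, whence $f=O(m^2\log^2m)$. This is too small for a promotion beyond level $J$.

So the total increase of $\Psi$ by the terms $O(\log m)$ is $O(m\log^2m)$. This bounds the number of pushes and the part of the sum with $j\ge1$. For $j=0$, use $z_0(v)\le2W\le t_0$. □

**Theorem 2.8** *On a normal hypergraph, Hybrid runs in time $m^{1+\varepsilon+o(1)}$.*

**Proof:** Each label taken from tracker $j$ lowers $z(v)$ by at least $\delta_j$. So the number of label changes in *Warm_start* is at most
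$$\sum_{j,v}\frac{z_j(v)}{\delta_j}=\frac{32}{q}\cdot O(m\log^2m)=O(m\log^4m).$$
Each change causes one operation on the network and $O(1)$ operations on each tracker.

In tracker $j$, we have $a(v)-dist(v)\le z_j(v)$, by Fact 2.3. Hence each of the $O(\log m)$ trackers has load $O(m\log^4m)$, and this is the load bound supplied to it. The two conditions in the loop need to be tested only when a value $D_j(v)$ or an estimate changes. Propositions 2.1, 2.2 and 2.7 now bound the time of *Warm_start*.

Each *Linear_scan* is a cheapest paths computation with polynomially bounded integer costs and no negative cycles. It takes deterministic time $m\log^{O(1)}m$, by [10]. □

### 2.4 General Hypergraphs and Limits of the Method

Since $\varepsilon$ is arbitrary, we write the bound of Theorem 2.8 as $O(m^{1+\varepsilon})$. We now drop the assumption of normality.

**Theorem 2.9** *Let the costs be integers of absolute value at most $W=m^{O(1)}$. In deterministic time $O(m^{1+\varepsilon})$, one can find the greatest potential with values in $[-W,W]$, or report that there is no potential in this range. The greatest such potential is integral.*

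**Proof:** Give each vertex an additional tailless hyperedge of cost $W$, and let $m$ be the new size. If the required range contains a potential, then the new function $opt$ lies in this range and is the answer. Assume first that this is the case. We make the hypergraph normal in three steps.

1. While a hyperedge has more than two tails, replace two of them by a new vertex, derived from these two at cost 0.
2. Replace each vertex $v$ by a path of copies, joined by one-tail hyperedges of cost 0. Each hyperedge with head $v$ gets its own copy as its head. Each occurrence of $v$ as a tail gets its own copy, placed after all these heads. The last copy has optimal cost $opt(v)$.
3. All optimal costs now lie in $[-mW,mW]$. Give a tailless hyperedge of cost $mW$ to each vertex that has none.

The result has size $O(m)$ and is normal for the bound $mW$, so *Hybrid* finds the answer.

When the assumption is not known to hold, we run the same algorithm, and stop it if it exceeds its time bound or its range of numbers. If it is stopped, or if its output is not a potential in $[-W,W]$, we report that there is none. □

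**Theorem 2.11** below is our main result. It needs one more observation, since positive optimal costs may be exponentially large.

**Lemma 2.10** *Suppose that every vertex has a derivation, that all costs lie in $[-W,W]$, and that $opt\ge-W$. Then there is a potential with values in $[-W,3mW]$.*

**Proof:** For each hyperedge $e$ and each occurrence of a tail $a$ in it, form an edge $(a,h(e))$. Its cost is $c(e)$ plus the optimal costs of the other tails, which is at least $opt(h(e))-opt(a)$. So this graph has no negative cycle.

Let $\mu(v)$ be the least cost of a path ending at $v$, the empty path included. A simple path uses each hyperedge at most once, so $-mW\le\mu(v)\le0$. Set
$$x(v)=\min\{opt(v),\ 3mW+\mu(v)\}.$$

Consider the right-hand side of the inequality for a hyperedge $e$, and count the tail occurrences $a$ with $x(a)<opt(a)$. If there are none, it is at least $opt(h(e))$. If there is one, it is at least $3mW+\mu(h(e))$. If there are two or more, it is at least $2\cdot2mW-mW=3mW$. In each case, it is at least $x(h(e))$. □

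**Theorem 2.11** *Let the costs be integers of absolute value at most $W=m^{O(1)}$. A deterministic algorithm running in time $O(m^{1+\varepsilon})$ either reports correctly that some derivation costs less than $-W$, or reweights the hypergraph to non-negative costs. In the latter case, one run of Knuth's algorithm finds all optimal costs and cheapest derivations, with $O(m+n\log n)$ further operations.*

**Proof:** Delete the vertices that have no derivation, together with their hyperedges. This takes linear time [9]. Apply Theorem 2.9 with the bound $3mW$. If there is no potential in that range, Lemma 2.10 justifies the report.

Otherwise, let $x$ be the potential found. As in Johnson's reweighting, replace $c(e)$ by $c(e)+\sum_{u\in T(e)}x(u)-x(h(e))\ge0$. This changes the cost of every derivation of $v$ by the same amount, $-x(v)$. □

The derivations are output as one hyperedge per vertex. Only the final run may handle long numbers, and only when some optimal cost is itself long.

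**Corollary 2.12** *Consider a system with $m$ non-zero entries. It consists of lower and upper bounds on all variables and of inequalities of the forms $x_i\le b+\sum a_jx_j$ and $0\le b+\sum a_jx_j$, with $a_j\ge0$. If all its data are integers of absolute value $m^{O(1)}$, then its greatest solution, or its infeasibility, is found in deterministic time $O(m^{1+\varepsilon})$.*

**Proof:** For each variable, introduce $O(\log m)$ new ones, each at most twice the previous one. Writing the coefficients in binary turns the inequalities of the first form and the upper bounds into hyperedges. Apply Theorem 2.9 with a sufficiently large polynomial $W$. The remaining constraints are preserved when variables increase, so it suffices to test them on the greatest potential. □

The routine *Warm_start* cannot be omitted. Let $v_0$ have a tailless hyperedge of cost 0. For $i\ge1$, let $v_i$ have a tailless hyperedge of cost 1 and a hyperedge of cost 0 with tails $v_{i-1},v_{i-1}$. All optimal costs are 0, but the $i$th *Linear_scan* improves only $d(v_i)$. So $n-1$ scans are needed. Reweighting this example by any function changes the signs of its costs without changing the number of scans.

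**Open question:** Integrality is used in Proposition 2.4 and Theorem 2.6 to bound a non-zero error from below by 1, and $W$ bounds the tolerances from above. Can the $O(mn)$ bound be improved for arbitrary real costs, or when optimal costs are exponentially negative?

## 3 Pushing Flow and Following Distances

### 3.1 Proof of Proposition 2.1

We use the fully dynamic minimum-ratio cycle structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg, together with its maintenance of the flow.

**Fact 3.1** ([4]) *Consider a digraph of size $O(N)$, with lengths $\ell_e>0$ and gradients $g_e$, and let $q',\Gamma,\eta>0$. Assume that all these numbers are polynomially bounded in $N$, and that the lengths and the parameters are also at least $N^{-O(1)}$. For some $\gamma=N^{o(1)}$, a deterministic structure maintains a circulation under the following operations: inserting an edge, changing the length and gradient of an edge, reading the value on an edge, and Apply. The operation Apply does one of two things.*

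- *It certifies that $\sum g_e\Delta_e\ge-q'\sum\ell_e|\Delta_e|$ for every circulation $\Delta$.*
- *It adds a circulation $\Delta$ with $\sum g_e\Delta_e=-\Gamma$ and $\sum\ell_e|\Delta_e|\le\gamma\Gamma/q'$, and lists some edges.*

*While an edge $e$ is neither listed nor changed, its value moves by at most $\eta/\ell_e$. Any $t$ operations take time $(N+t+t\Gamma/(q'\eta))N^{o(1)}$.*

Set $q'=q/2$, $\kappa=q'/\gamma$, $\theta=\kappa/10$ and $\Gamma=\kappa^2/100$. We keep estimates $\tilde f_a$ with $|f_a-\tilde f_a|\le\theta\tilde f_a$. The structure is given the values $\tilde g,\tilde\ell$ computed from these estimates. Then $|g_e-\tilde g_e|\le2\theta\tilde\ell_e$ and $\tilde\ell_e\le(1+\theta)\ell_e$. The constants below leave room for rounding all numbers to $O(\log m)$ bits.

If some estimate is below $f_0$, then *Push* doubles that flow. The flow was at most $2f_0$, so $\Psi_x$ changes by at most $2Bf_0-\ln2<-1/6$.

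Otherwise, *Push* calls *Apply*. A certificate from *Apply* implies that the flow is settled, since $(q'+2\theta)(1+\theta)\le q$.

If *Apply* adds a circulation $\Delta$, we add $\Delta_e$ to the flow of $e$ *and to the flow of its companion*. Let $\Delta'_a$ be the resulting change of $f_a$. Then
$$\sum_a\frac{|\Delta'_a|}{f_a}\le2\sum_e\tilde\ell_e|\Delta_e|\le\frac{\kappa}{50},$$
which gives property 2.

For $e=(u,v)$, the reduced costs of the edges in $\bar e$ sum to $\sum_{a\in\bar e}c_a+x(u)-x(v)$. So the terms with $x$ cancel over the circulation. Using $\ln(1+r)\ge r-r^2$ for $|r|\le\frac12$, we find that $\Psi_x$ changes by at most
$$\sum_eg_e\Delta_e+\Big(\frac\kappa{50}\Big)^2\le-\Gamma+\frac\Gamma5+\frac\Gamma{25}<-\frac\Gamma2 .$$
This proves property 1.

It remains to maintain the estimates. Each $f_a$ is a stored offset plus the values of the structure on the $O(1)$ edges $e$ with $a\in\bar e$. All these edges have $\tilde\ell_e\ge1/\tilde f_a$. Whenever one of them is listed or changed, we read $f_a$. If it differs from $\tilde f_a$ by more than $\theta\tilde f_a/2$, we refresh the estimate and update these edges in the structure.

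Between two readings, $f_a$ moves by $O(\eta)\tilde f_a$. So the estimates stay valid if $\eta$ is a small constant times $\theta$. Each refresh is paid for by a relative movement of $\theta/2$, and one *Apply* makes a total relative movement of at most $\Gamma/\kappa=\theta/10$. Doubling or resetting a flow changes only its offset and its estimate. Hence $t$ operations cause $O(t)$ updates in the structure, and properties 3 and 4 follow. □

### 3.2 Proof of Proposition 2.2

Let $k=\lceil m^{\varepsilon/2}\rceil$. For each constant $h\ge0$, we construct a tracker of *depth* $h$, with the following properties for $N=k^{h+1}$.

- For up to $N$ operations, it maintains integers $D(v)$ with $dist(v)\le D(v)\le dist(v)+h\delta$.
- While the load is at most $N$, its total time is $Nk\,m^{o(1)}$.

The proposition follows by dividing $\delta$ by a suitable constant and taking the least depth that covers the load.

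At depth 0, we recompute the distances by [10] after each operation. Now let $h\ge1$.

**Epochs.** The work is divided into epochs. An epoch starts by computing the exact distances $d_0$. For a vertex added during the epoch, we set $d_0(v)=a(v)$. Let $\Lambda$ be the load of the epoch, that is, the number of its operations plus $\sum_v(d_0(v)-dist(v))/\delta$.

During the epoch, some vertices become *flagged*. Each operation flags the ends, other than $s$, of the edges that it adds or changes.

Further flags come from a network, which has no companions and uses $q=\frac12$ and a sufficiently large polynomial $B\ge\delta$. It contains the edges of the graph, with their costs increased by $\xi'=\delta/(2N)$. For each vertex $v$ present at the start of the epoch, it also contains a *return edge* $(v,s)$ of cost $\delta/2-d_0(v)$.

After each operation, we call *Push* until the flow is settled. Let $K=Ck\log m/\delta$, for a large constant $C$. Whenever the estimate on the return edge of an unflagged vertex reaches $K$, we flag that vertex. When a vertex is flagged, for either reason, we reset the flow on its return edge, if it has one. We also raise the cost of that edge to $\xi'$ plus a polynomial upper bound on all $|dist|$.

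An inner tracker of depth $h-1$ works on the subgraph induced by $s$ and the flagged vertices. There, the edge $(s,v)$ initially costs $d_0(v)$, and is lowered if its cost in the full graph falls below that. For flagged vertices, $D$ is the value of the inner tracker. For all others, $D=d_0$.

**Correctness.** Suppose that the flow is settled and that an unflagged $v$ has $dist(v)<d_0(v)-\delta$. A cheapest path to $v$ and the return edge of $v$ form a directed cycle of negative cost in the network. A unit circulation on this cycle has $\sum g_e\Delta_e<-\sum\ell_e|\Delta_e|$, which is impossible. So $d_0(v)\le dist(v)+\delta$ for every unflagged $v$.

Distances in the inner graph are at least $dist$. For the other direction, take a cheapest path to a flagged vertex $v$. If all its vertices after $s$ are flagged, the path is available in the inner graph at no greater cost.

Otherwise, let $(u,u')$ be the edge leaving its last unflagged vertex. This edge has not changed during the epoch, so
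$$d_0(u')\le d_0(u)+c(u,u')\le dist(u')+\delta .$$
The rest of the path lies in the inner graph. Thus the inner distance to $v$ is at most $dist(v)+\delta$, and the total error is at most $h\delta$.

**The cost of an epoch.** Fix an operation of the epoch, and let $x$ be the distances after it. Put $r(v)=d_0(v)-x(v)$, so that $\sum r(v)\le\delta\Lambda$. We follow $\Psi_x$ from the start of the epoch through the processing of this operation.

The edges of the graph and the return edges of flagged vertices have reduced costs in $[\xi',B]$. So their terms are at least $-O(\log m)$. The return edge of an unflagged $v$ has reduced cost $\delta/2-r(v)$ and flow $f<4K$. So its term is at least
$$\delta f/2-4Kr(v)-O(\log m).$$
Every term is at most $O(\log m)$ when its edge is inserted or reset. Lowering a cost does not increase $\Psi_x$.

Let $F$ be the number of vertices flagged because of their flow, which is then at least $K/2$. Let $p$ be the number of pushes that change the flow. Summing the changes of $\Psi_x$ gives
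$$F\cdot\frac{K\delta}4+p\cdot m^{-o(1)}\le4K\delta\Lambda+O(N\log m).$$
The same estimates keep all flows polynomially bounded, since $\Lambda\le m^{O(1)}$ in any case. By the choice of $K$,
$$F\le16\Lambda+\frac N{2k},\qquad p\le(k\Lambda+N)\,m^{o(1)}.$$

Each operation flags $O(1)$ further vertices. So the load of the inner tracker is at most $O(\Lambda)+N/(2k)$. Consequently, there is a constant $c>0$ with the following property. While $\Lambda\le cN/k$, the inner load is at most $N/k$, and the epoch takes time at most $T=Nm^{o(1)}$, including the time of the inner tracker.

**The number of epochs.** We end an epoch as soon as its time exceeds $T$, or the inner tracker would receive more than $N/k$ operations. The next epoch starts from the graph that already includes the current operation.

Every ended epoch has $\Lambda>cN/k$, and the loads of the epochs add up to the total load. Hence, while the load is at most $N$, there are $O(k)$ epochs. The total time is $O(kT)=Nk\,m^{o(1)}$, as required. □
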